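# Predicting the Test Error of an Arbitrary Learning Algorithm on a Finite Set of Objects: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—If labeled objects take $d$ values, the training error predicts the test error of every learning algorithm only when the sample length $l$ is much greater than $d$. We show that, for i.i.d. samples, $l\gg\sqrt d\,\ln d$ suffices for another predicting function, which depends on the algorithm but not on the distribution and needs no held-out data. The algorithm is arbitrary, and the bound holds for every $l$. The condition $l\gg\sqrt d$ is necessary. For distributions supported on $d$ out of $N\ge d^{1+\gamma}$ objects, with $\gamma>0$ fixed, the threshold has exact order $\min\{d,\sqrt d\,\ln N\}$. For $N=d\le l$, the root-mean-square error is $O(d^{3/8}/\sqrt l)$, below the Vapnik–Chervonenkis order $d^{1/2}/\sqrt l$, and the exponent cannot be less than $1/3$. Under Vorontsov's weak axiom, the upper bound survives for sufficiently long general samples but can fail for two equal halves. The predicting function comes from a minimax theorem; we do not claim that it is efficiently computable.

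A generalization bound is usually centered at the training error and widened by a complexity term. Vorontsov [1] measured how much such bounds are overestimated and concluded that the defect remains even when complexity is localized to the given algorithm. He also stated a general problem of empirical prediction, in which the observer may choose the predicting function freely. For learning problems, however, he kept the training error as this function.

We ask how much that freedom is worth. The algorithm studied in [1] combines a greedy search over discrete features with boosting. It does not minimize the empirical risk and need not be stable. We therefore assume nothing about the algorithm except that the observer knows it. On a finite set of objects, this knowledge alone reduces the required sample length to its square root, up to a logarithm.

Section 1 states the problem and reviews earlier work. Section 2 proves the main inequality, which bounds the dependence between two future objects. Section 3 derives the prediction bounds and an analog for Gaussian observations. Section 4 gives lower bounds and determines the threshold. Section 5 compares the weak and strong axioms, and Section 6 lists conclusions and remaining gaps.

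## 1. PREDICTION PROBLEM FOR AN ARBITRARY ALGORITHM

Let $\mathbb X$ be a set of $N$ objects, where an object includes its correct answer. We identify a learned function with its loss $a:\mathbb X\to[0,1]$. A *learning algorithm* is any map $\mu$ that assigns such a function $a=\mu X^l$ to a sample $X^l=(x_1,\dots,x_l)$. The average of $a$ over a sample $U$ is denoted by $\nu(a,U)$.

For $d\le N$, let $\mathcal P(d,N)$ be the set of distributions on $\mathbb X$ supported on at most $d$ objects. Until Section 5, samples are i.i.d. from an unknown $p\in\mathcal P(d,N)$; this is the *strong axiom* of [1]. The test error is $p(a)=\sum_xp(x)a(x)$.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Square brackets around a condition denote its indicator, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $\ln_+z=\max\{0,\ln z\}$.

**Problem 1.1.** Given $\mu$ and $l$, construct a *predicting function* $\hat T:\mathbb X^l\to[0,1]$ such that $\hat T(X^l)$ is close to $p(\mu X^l)$ for every $p\in\mathcal P(d,N)$.

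The function being evaluated is trained on all $l$ objects, and the observer has no other data.

**Definition 1.1.** The *prediction risk* is
$$R(l,d,N)=\sup_\mu\ \inf_{\hat T}\ \sup_{p\in\mathcal P(d,N)}\mathrm E\big(\hat T(X^l)-p(\mu X^l)\big)^2 .$$

**Comparison with uniform convergence.** Let $\hat p$ be the empirical distribution. Then
$$\sup_a\big(\nu(a,X^l)-p(a)\big)^2\le\frac14\sum_{x:\,p(x)>0}\frac{(\hat p(x)-p(x))^2}{p(x)} .$$
Hence the training error gives
$$R(l,d,N)\le d/(4l),\tag{1.1}$$
which is the order of the Vapnik–Chervonenkis (VC) theory [2] for all functions on $d$ objects.

No single function $\hat T(X^l,a)$ serving all algorithms has a better order. Indeed, for each $p$ some algorithm selects the binary $a$ that maximizes $|\hat T(X^l,a)-p(a)|$. The distribution that best fits all the values $\hat T(X^l,a)$ is within twice this maximum of $p$ in total variation. The minimax error of estimating $p$ in total variation is at least $c\min\{1,\sqrt{d/l}\}$ for $d\ge2$ [3]. Any improvement on (1.1) must therefore use $\mu$.

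**Reduction to a prior.** By a *prior* we mean a finitely supported distribution on $\mathcal P(d,N)$. Under a prior, $p$ is drawn first, and then $x_1,x_2,\dots$ are drawn independently from $p$. The expected squared error is linear in the prior, and it is convex and continuous in $\hat T$, which ranges over a finite-dimensional cube. The minimax theorem [4] gives
$$\min_{\hat T}\sup_p\mathrm E\big(\hat T-p(\mu X^l)\big)^2=\sup_{\text{priors}}\mathrm E\,\mathrm{Var}\big(p(\mu X^l)\mid X^l\big).\tag{1.2}$$

**Earlier results.** Guarantees for cross-validation, as an estimate of the error of the function trained on the whole sample, rest on stability or on empirical risk minimization [5, 6]; see [7] for a recent account.

The closest work is by Gastpar, Nachum, Shafer, and Weinberger [8, 9]. They study Problem 1.1 under the name of estimability, relate it to the conditional variance in (1.2), and show that suitable stability is sufficient. They also construct algorithms whose error cannot be estimated, using linear functions over finite fields and samples shorter than the square root of the number of objects. We show that, a logarithmic factor beyond that length, no such algorithm exists. Priors built from error-correcting codes were used earlier by Elder [10].

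Our proof joins two ideas from elsewhere. The pinning lemma [11, 12] says that conditioning makes two further variables nearly independent, but only on average over the number of conditioned variables. That gives no guarantee at a prescribed $l$. Sample amplification [13, 14] shows that a sample can imitate a slightly longer one, for example by repeating objects, well before the distribution can be learned. We use amplification to prove a pinning inequality at every length.

## 2. DEPENDENCE BETWEEN TWO FUTURE OBJECTS

Fix a prior. Define the *predictive distribution* $q_t=\mathrm E(p\mid X^t)$ and its loss $K_t=\mathrm{KL}(p\,\|\,q_t)$. The distribution $q_t$ is a symmetric function of $x_1,\dots,x_t$. If a distribution $q$ depends only on $X^t$ and on independent randomness, then conditioning gives
$$\mathrm E\,\mathrm{KL}(p\,\|\,q)=\mathrm EK_t+\mathrm E\,\mathrm{KL}(q_t\,\|\,q).\tag{2.1}$$

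**Definition 2.1.** The *residual dependence* after $l$ observations is the conditional mutual information $I_l=I(x_{l+1};x_{l+2}\mid X^l)$.

Taking $t=l+1$ and $q=q_l$ in (2.1), we obtain
$$I_l=\mathrm E\,\mathrm{KL}(q_{l+1}\,\|\,q_l)=\mathrm EK_l-\mathrm EK_{l+1}.\tag{2.2}$$
Put
$$B_l=\frac{\sqrt d}{l}\,\ln\Big(1+\frac Nl\Big).$$

**Theorem 2.1.** *For every prior on $\mathcal P(d,N)$ and every $l\ge1$, we have $I_l\le CB_l$.*

**Remark 2.1.** For $N=d\le l$, this reads $I_l\le Cd^{3/2}/l^2$. Theorem 4.1 shows that this order is attained.

The proof uses two lemmas.

**Lemma 2.2** (repetition of an object). *Fix $p\in\mathcal P(d,N)$ and set*
$$W=\frac1{l(l+1)}\sum_{\substack{1\le i,j\le l+1\\ i\ne j}}\frac{[x_i=x_j]}{p(x_i)} .$$
*For every symmetric function $g$ of $l+1$ objects,*
$$\mathrm E\,g(x_1,\dots,x_l,x_1)=\mathrm E\,Wg(X^{l+1}).$$
*Moreover, $\mathrm E(W-1)^2\le2d/l^2$.*

**Proof.** Summation over $x_{l+1}$ shows that
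$$\mathrm E\,g(x_1,\dots,x_l,x_1)=\mathrm E\,\frac{[x_1=x_{l+1}]}{p(x_1)}\,g(X^{l+1}).$$
By symmetry, the pair $(1,l+1)$ on the right can be replaced by any other pair. Averaging over pairs gives the identity.

The kernel $h(x,y)=[x=y]/p(x)-1$ has mean zero in each argument when the other is fixed. Its second moment equals $|\operatorname{supp}p|-1$. Thus $W-1$ is an average of $l(l+1)/2$ uncorrelated centered variables with variance at most $d$. ∎

**Lemma 2.3.** *For every prior and every $t\ge1$, we have $(\mathrm EK_t^2)^{1/2}\le C\ln(1+N/t)$.*

**Proof.** All norms below refer to the joint distribution of $p$ and $X^t$. Let $n_x$ be the number of occurrences of $x$ in $X^t$.

*Case $N\ge t$.* Put $w(x)=(n_x+1)/(t+N)$. Then
$$0\le K_t\le\mathrm{KL}(p\,\|\,w)+\sum_xp(x)\ln_+\frac{w(x)}{q_t(x)} .\tag{2.3}$$
Apply Jensen's inequality, condition on $X^t$, and use $\ln_+^2z\le z$. The second moment of the sum in (2.3) is then at most
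$$\mathrm E\sum_xq_t(x)\ln_+^2\frac{w(x)}{q_t(x)}\le\mathrm E\sum_xw(x)=1 .$$

Next, $\mathrm{KL}(p\,\|\,w)\le\ln\sum_xp(x)^2/w(x)$. For fixed $p$, the binomial formula gives $\mathrm E(n_x+1)^{-1}\le1/((t+1)p(x))$. Hence $\mathrm E\sum_xp(x)^2/w(x)\le1+N/t$. By Markov's inequality, $\mathrm{KL}(p\,\|\,w)$ exceeds $\ln(1+N/t)+z$ with probability at most $e^{-z}$. Consequently,
$$\|K_t\|_2\le\ln(1+N/t)+\sqrt2+1,$$
which suffices in this case.

*Case $N<t$.* Fix $x$ and write $u=p(x)$, $v=q_t(x)$, $f=n_x/t$. The loss $K_t$ is the sum over $x$ of the nonnegative terms
$$u\ln\frac uv-u+v\le C(\sqrt u-\sqrt v)^2\Big(1+\ln_+\frac uv\Big).\tag{2.4}$$
This inequality holds because the ratio of its two sides is a continuous function of $u/v$ with finite limits at $0$, $1$, and $\infty$. If $v=0$, then $u=0$ almost surely, and the term vanishes.

The binary divergence between $f$ and $u$ is at least $(\sqrt f-\sqrt u)^2$. The Chernoff bound therefore gives
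$$\mathrm P\big\{(\sqrt f-\sqrt u)^2\ge z\big\}\le2e^{-tz},$$
so $\|(\sqrt f-\sqrt u)^2\|_4\le C/t$. The function $u\mapsto(\sqrt f-\sqrt u)^2$ is convex and $v=\mathrm E(u\mid X^t)$, so the same norm bound holds with $v$ in place of $u$. Hence $\|(\sqrt u-\sqrt v)^2\|_4\le C/t$.

Conditional Markov's inequality gives $\mathrm P\{u>e^zv\}\le e^{-z}$, whence $\|\ln_+(u/v)\|_4\le C$. By Hölder's inequality, each term (2.4) has $L_2$ norm at most $C/t$. Summing over $x$ gives $\|K_t\|_2\le CN/t$, which suffices for $N<t$. ∎

**Proof of Theorem 2.1.** Given only $X^l$, repeat its first object and apply the rule intended for $l+1$ observations:
$$q=q_{l+1}(x_1,\dots,x_l,x_1).$$
This is well defined, since the extended sequence has positive probability under the true $p$. By (2.1) and Lemma 2.2, applied for each $p$,
$$\mathrm EK_l\le\mathrm E\,\mathrm{KL}(p\,\|\,q)=\mathrm E\,WK_{l+1}.$$
Now (2.2) and the Cauchy–Schwarz inequality give
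$$I_l\le\mathrm E\,(W-1)K_{l+1}\le\frac{\sqrt{2d}}{l}\,\|K_{l+1}\|_2 .\tag{2.5}$$
Lemma 2.3 completes the proof. ∎

## 3. UPPER BOUNDS FOR THE PREDICTION ERROR

**Theorem 3.1.** *For every learning algorithm $\mu$ and every $l\ge1$, there is a predicting function $\hat T$ such that*
$$\mathrm E\big(\hat T(X^l)-p(\mu X^l)\big)^2\le C\sqrt{B_l}\qquad\text{for all }p\in\mathcal P(d,N).$$
*In particular,*
$$R(l,d,d)\le C\Big(\frac{\sqrt d\,\ln(1+d)}{l}\Big)^{1/2}\ \text{ for all }l,\qquad R(l,d,d)\le C\,\frac{d^{3/4}}l\ \text{ for }l\ge d .$$

**Proof.** Fix a prior and condition on $X^l$. The function $a=\mu X^l$ is then fixed, whatever the algorithm. Let $Q$ be the conditional law of $(x_{l+1},x_{l+2})$. These objects are independent given $p$, so
$$\mathrm{Var}(p(a)\mid X^l)=\sum_{x,y}\Big(a(x)-\frac12\Big)\Big(a(y)-\frac12\Big)\big(Q(x,y)-q_l(x)q_l(y)\big).$$
The product of the first two factors has absolute value at most $1/4$. By Pinsker's inequality, the sum is at most $\sqrt{\mathrm{KL}(Q\,\|\,q_l\otimes q_l)/8}$. The expectation of this divergence is $I_l$. Therefore,
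$$\mathrm E\,\mathrm{Var}(p(a)\mid X^l)\le\sqrt{I_l/8}.$$
It remains to apply Theorem 2.1 and (1.2). ∎

**Remark 3.1.** Consider two-class problems in which the unlabeled description is uniformly distributed and the labels are arbitrary, possibly noisy. Then $p(x)\le2/N$. Taking $w$ uniform in (2.3) gives $\|K_t\|_2\le1+\ln2$. By (2.5), the risk over this family is at most $C(\sqrt N/l)^{1/2}$, with no logarithm.

We next express the result in terms of accuracy and confidence, as in [1].

**Theorem 3.2.** *Let $\varepsilon,\eta\in(0,1)$ satisfy $\varepsilon^4\eta\ge CB_l\ln(2/\eta)$. For every $\mu$, there is a predicting function $\hat T$ such that*
$$\mathrm P\big\{|\hat T(X^l)-p(\mu X^l)|\ge\varepsilon\big\}\le\eta\qquad\text{for all }p\in\mathcal P(d,N).$$

**Proof.** Fix a prior, put $a=\mu X^l$, and let $r=\lceil18\varepsilon^{-2}\ln(16/\eta)\rceil$. We compare $q_l(a)$ with $q_{l+r}(a)$; the additional $r$ objects are used only in the analysis. The sequence $B_l$ decreases. Thus Pinsker's inequality, (2.1), (2.2), and Theorem 2.1 give
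$$\mathrm E\big(q_{l+r}(a)-q_l(a)\big)^2\le\tfrac12(\mathrm EK_l-\mathrm EK_{l+r})\le CrB_l .$$
If the constant in the hypothesis is large enough, then $|q_{l+r}(a)-q_l(a)|\ge\varepsilon/3$ with probability at most $\eta/4$.

Let $\xi=p(a)-r^{-1}\sum_{i=l+1}^{l+r}a(x_i)$ and $\xi'=\mathrm E(\xi\mid X^{l+r})$. Hoeffding's lemma gives $\mathrm Ee^{\lambda\xi}\le e^{\lambda^2/(8r)}$ for all real $\lambda$. By Jensen's inequality, the same holds for $\xi'$. Since $p(a)-q_{l+r}(a)=\xi-\xi'$,
$$\mathrm P\{|p(a)-q_{l+r}(a)|\ge\varepsilon/3\}\le4e^{-r\varepsilon^2/18}\le\eta/4 .$$

Thus, for every prior, rounding $q_l(a)$ to a fixed grid of mesh $\varepsilon/3$ gives failure probability at most $\eta/2$. By the minimax theorem, one randomized predicting function with values in this grid has that guarantee for every $p$. Let $\hat T(X^l)$ be a median of its output. Whenever the median errs by at least $\varepsilon$, the randomized output does so with conditional probability at least $1/2$. Hence $\hat T$ fails with probability at most $\eta$. ∎

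**Gaussian observations.** The same method applies to a continuous model. Let $Y=\theta+Z$, where $\theta\in\mathbb R^m$ is unknown and $Z$ is standard Gaussian. An algorithm selects a direction $u(Y)$, and the observer must predict $u(Y)\cdot\theta$. The naive prediction $u(Y)\cdot Y$ can have mean squared error $m$. This is also the worst-case order in post-selection inference that is simultaneous over all selection rules [15].

**Theorem 3.3.** *For every measurable map $u$ from $\mathbb R^m$ to its unit ball, there is a function $\hat T$ such that $\mathrm E(\hat T(Y)-u(Y)\cdot\theta)^2\le Cm^{3/4}$ for all $\theta\in\mathbb R^m$.*

**Proof.** Fix a finitely supported prior on $\theta$ and put $h=m^{-3/4}/2$. Let $Y'=\theta+Z'/\sqrt h$, with $Z'$ an independent copy of $Z$. Given $\theta$, the sufficient statistic $\bar Y=(Y+hY')/(1+h)$ has law $\mathcal N(\theta,I/(1+h))$. Put $f(Y)=\mathrm E(\theta\mid Y)$ and $g(\bar Y)=\mathrm E(\theta\mid Y,Y')$.

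Let $W$ be the density ratio of $\mathcal N(\theta,I)$ to $\mathcal N(\theta,I/(1+h))$, evaluated at $\bar Y$. Direct integration gives
$$\mathrm E(W-1)^2=(1-h^2)^{-m/2}-1\le Cmh^2 .$$
Also $\mathrm E|\theta-g(\bar Y)|^4\le16\,\mathrm E|\theta-\bar Y|^4\le Cm^2$. By orthogonality and the optimality of $f$,
$$\begin{aligned}\mathrm E|g(\bar Y)-f(Y)|^2&\le\mathrm E|\theta-g(Y)|^2-\mathrm E|\theta-g(\bar Y)|^2\\&=\mathrm E\,(W-1)|\theta-g(\bar Y)|^2\le Chm^{3/2}.\end{aligned}$$
The estimate $u(Y)\cdot g(\bar Y)$ is at least as good as $u(Y)\cdot Y'$, whose risk is at most $1/h$. Hence $u(Y)\cdot f(Y)$ has Bayes risk at most $1/h+Chm^{3/2}\le Cm^{3/4}$.

For a finite set of parameters, we may restrict $\hat T$ to functions bounded by $\max|\theta|$. These form a weakly compact convex subset of $L_2(\mathcal N(0,I))$, so the minimax theorem gives one $\hat T$ for the whole finite set.

For each $\theta$, the functions with risk at most $Cm^{3/4}$ form a convex subset of this space, closed by Fatou's lemma. For $\theta=0$ this subset is bounded, hence weakly compact. The finite intersection property gives one $\hat T$ for all $\theta$. ∎

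## 4. LOWER BOUNDS AND THE THRESHOLD LENGTH

**Theorem 4.1.** *Let $3\le d\le N$ and $l\ge1$. Then*
$$R(l,d,N)\ge c\,\min\Big\{1,\frac dl\Big\}^2\min\Big\{1,\ \frac{\sqrt d\,\ln(2N/d)}{\min\{l,d\}}\Big\}.$$
*For some prior on $\mathcal P(d,N)$, the same lower bound holds for $I_l$.*

**Proof.** Put
$$n=\lfloor(d-1)/2\rfloor,\qquad J=1+\lfloor\log_2(N/d)\rfloor,\qquad\rho=\min\{1,n/(8l)\}.$$
We use one dummy object and the pairs $(i,y)$, where $i\in\{1,\dots,n\}$ is a position and $y\in\{0,1\}^J$ is a label. There are at most $N$ such objects. The dummy has probability $1-\rho$. Each position has probability $\rho/n$ and a single label, so the support has size at most $d$.

*Number of observed positions.* Let $S$ be the set of positions in $X^l$, and let $\sigma^2=\mathrm{Var}|S|$. We use the Efron–Stein inequality in the form $\mathrm{Var}F\le\sum_t\mathrm E(F-F_t)^2$, where $F_t$ does not depend on $x_t$ [16]. Let $S_t$ be the set of positions observed without $x_t$.

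If $\rho=1$, the choice $F_t=|S_t|+1$ gives $\sigma^2\le l^2/n$. Otherwise, $F_t=|S_t|$ gives $\sigma^2\le l\rho=n/8$. In both cases $\sigma\le C\min\{l,d\}/\sqrt d$.

Since $\mathrm E|S|\le n/8$, the Markov and Chebyshev inequalities give a set of at most $4\sigma+1$ integers in $[0,n/2]$ that contains $|S|$ with probability at least $1/2$. Let $s_1,\dots,s_J$ be its most probable elements, with repetitions if it has fewer than $J$. Then
$$\mathrm P\big\{|S|\in\{s_1,\dots,s_J\}\big\}\ge\frac12\min\Big\{1,\frac J{4\sigma+1}\Big\}=:\beta .$$

*The prior.* Choose independent uniform vectors $g_{ji}\in\mathbb F_2^{s_j+1}$. The $j$th bit of the label at position $i$ is $g_{ji}\cdot w_j$. The prior draws the unknown vectors $w_j\in\mathbb F_2^{s_j+1}$ independently and uniformly.

Suppose $|S|=s_j$. With probability at least $1/2$, the vectors $g_{ji}$, $i\in S$, are linearly independent. They then annihilate a unique nonzero vector $v$. The bits $g_{ji}\cdot v$ for $i\notin S$ are independent and uniform. With probability at least $1/2$, the set $V=\{i:g_{ji}\cdot v=1\}$ therefore has size at least $(n-|S|)/2\ge n/4$.

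Call the sample *ambiguous* if all this happens for some $j$. By averaging, we can fix the vectors $g_{ji}$ so that the sample is ambiguous with probability at least $\beta/4$.

*The algorithm.* On an ambiguous sample, the posterior of $w_j$ is uniform on two vectors $w$ and $w+v$. The algorithm selects one of them, say $w$, and outputs
$$a(i,y)=[y_j\ne g_{ji}\cdot w],$$
with zero loss on the dummy. Its test error is $0$ or $\rho|V|/n\ge\rho/4$, with equal posterior probabilities. By (1.2), $R(l,d,N)\ge\rho^2\beta/256$, which gives the first claim.

On the same samples, the next two positions both lie in $V$ with probability at least $\rho^2/16$. Their $j$th label bits are then uniform and determine each other. The positions are independent of one another and of the vectors $w_j$. Hence $I_l\ge(\rho^2\beta\ln2)/64$. ∎

**Corollary 4.2** (threshold length). *Consider any sequence of triples $(l,d,N)$ with $d\ge3$.*

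1. *If $N=d$, then $l/(\sqrt d\ln d)\to\infty$ is sufficient for $R(l,d,N)\to0$, and $l/\sqrt d\to\infty$ is necessary.*
2. *If $N\ge d^{1+\gamma}$ for a fixed $\gamma>0$, then*
$$R(l,d,N)\to0\quad\Longleftrightarrow\quad\frac l{\min\{d,\ \sqrt d\,\ln N\}}\to\infty .$$

**Proof.** Sufficiency follows from Theorem 3.1 and (1.1). If the ratio in a necessary condition is bounded along a subsequence, then Theorem 4.1 bounds $R$ away from zero along it. In part 2, this uses $\ln(2N/d)\ge\frac{\gamma}{1+\gamma}\ln N$. ∎

**Remark 4.1.** For $J=1$ and $\rho=1$, the construction is an ordinary two-class problem with uniform descriptions and no noise. Thus the threshold for the family of Remark 3.1 has exact order $\sqrt N$.

**Long samples.** For $l\gg d$, weak signals give a stronger lower bound. Call a distribution on $\mathbb R^m$ *$(\alpha,\Delta)$-split* if, for some unit vector $u$ and some number $z$, each of the sets $\{u\cdot\theta\le z\}$ and $\{u\cdot\theta\ge z+\Delta\}$ has mass greater than $\alpha$. The next lemma uses a random Gaussian code at capacity.

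**Lemma 4.3.** *For every sufficiently large $D$, there is a finitely supported prior on $\mathbb R^D$ whose posterior given $Y=\theta+Z$ is $(c,\sqrt D/4)$-split with probability at least $c/\sqrt D$.*

**Proof.** Put $M=\lceil2^{D/2}\rceil$ and take the uniform prior on independent standard Gaussian vectors $\theta_1,\dots,\theta_M$. It suffices to prove the bound on average over these vectors. By symmetry, let $Y=\theta_1+Z$.

Given $Y$, the vector $\theta_1$ has law $Q=\mathcal N(Y/2,I/2)$, and the others remain independent standard Gaussians. The posterior weights are proportional to $\Lambda(\theta_j)$, where
$$\Lambda(\theta)=2^{D/2}\exp\big(|Y|^2/4-|Y-\theta|^2/2\big)$$
is the density of $Q$ with respect to $\mathcal N(0,I)$.

With probability at least $c$, we have $\big||Y|^2-2D\big|\le\sqrt D$. Fix such a $Y$. Under $Q$, the variable $2|Y-\theta|^2$ is noncentral chi-square with $D$ degrees of freedom and noncentrality $|Y|^2/2$. Thus $\ln\Lambda$ has mean $\ln M+O(\sqrt D)$ and variance of order $D$. The local central limit theorem gives
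$$Q\{M\le\Lambda\le eM\}\ge c/\sqrt D,\qquad Q\{\Lambda\le M\}\ge c .$$
Also $Q\{|\theta-Y/2|<\sqrt D/2\}\le e^{-cD}$. Hence, with probability at least $c/\sqrt D$,
$$M\le\Lambda(\theta_1)\le eM\quad\text{and}\quad|\theta_1-Y/2|\ge\sqrt D/2 .$$

Fix such a $\theta_1$, and let $u$ be the unit vector along $\theta_1-Y/2$. The set
$$H=\{\theta:\ \Lambda(\theta)\le M,\ \ u\cdot(\theta-Y/2)\le\sqrt D/4\}$$
has $Q(H)\ge c$ for large $D$. Its weight $G=\sum_{j\ge2}\Lambda(\theta_j)[\theta_j\in H]$ satisfies
$$\mathrm EG=(M-1)Q(H),\qquad\mathrm EG^2\le(\mathrm EG)^2+M\,\mathrm EG\le2M^2 .$$
By the Paley–Zygmund inequality, $G\ge cM$ with probability at least some constant $c_1$. By Markov's inequality, $\sum_{j\ge2}\Lambda(\theta_j)\le2M/c_1$ with probability at least $1-c_1/2$.

When both events occur, $\theta_1$ and $H$ each have posterior mass greater than a constant. They are separated by at least $\sqrt D/4$ in the direction $u$. ∎

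**Theorem 4.4.** *Let $d$ be sufficiently large, and let $l$ be sufficiently large in terms of $d$. Then*
$$R(l,d,d)\ge c\,d^{2/3}/l .$$
*Moreover, for some algorithm, every predicting function errs by at least $c\sqrt{d/l}$ with probability at least $c/\sqrt d$ under some $p\in\mathcal P(d,d)$.*

**Proof.** Put $m=\lfloor d/4\rfloor$. We use two priors on $\mathbb R^m$.

For the first claim, take $D=\lfloor m^{2/3}\rfloor$ and place $\lfloor\sqrt D\rfloor$ independent copies of the prior of Lemma 4.3 on disjoint blocks of coordinates. With probability at least $c$, the posterior of some block is split, and hence so is the whole posterior. For the second claim, take one block with $D=m$; its posterior is split with probability at least $c/\sqrt d$.

Let $n=2m$. By Kashin's theorem [17], there is a linear isometry $U:\mathbb R^m\to\mathbb R^n$ with $\|Uv\|_1\ge c_0\sqrt n\,|v|$ for all $v$, where $c_0$ is an absolute constant. By duality, for every unit vector $u$ there is $f\in[-1,1]^n$ with $U^{\mathsf T}f=c_0\sqrt n\,u$.

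For large $l$, define distributions on the $2n\le d$ objects $(i,y)\in\{1,\dots,n\}\times\{\pm1\}$ by
$$p_\theta(i,y)=\frac{1+y\sqrt{n/l}\,(U\theta)_i}{2n}.$$
The loss $a(i,y)=(1-yf_i)/2$ has test error
$$p_\theta(a)=\frac12-\frac{c_0\,u\cdot\theta}{2\sqrt l}.\tag{4.1}$$

As $l\to\infty$, the log-likelihood ratio of $p_\theta$ to $p_0$ equals $\theta\cdot Y_l-|\theta|^2/2+o(1)$ in probability, where
$$Y_l=\sqrt{n/l}\ \sum_{t=1}^ly_t\,U^{\mathsf T}e_{i_t}$$
and $e_i$ are the coordinate vectors. Under $p_\theta$, the vector $Y_l$ converges in law to $\mathcal N(\theta,I)$. The prior has finite support, so the vector of posterior weights converges in law to that of the Gaussian model. Being split is an open condition on these weights. For large $l$, its probability is therefore at least half the Gaussian value.

When the posterior is split along $u$, let the algorithm output the corresponding $a$. By (4.1), every prediction then errs by at least $c\sqrt{D/l}$ with posterior probability at least $c$. The two choices of $D$ give the two claims. ∎

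**Remark 4.2.** For $N=d\le l$ and $\varepsilon=c\sqrt{d/l}$, Theorem 3.2 gives $\eta=O(\ln d/\sqrt d)$. For long samples it is thus sharp at this accuracy, up to the logarithm. The first prior in the proof also shows that $m^{3/4}$ in Theorem 3.3 cannot be replaced by $o(m^{2/3})$.

## 5. COMPARISON OF THE WEAK AND STRONG AXIOMS

Under the *weak axiom* of [1], a general sample $X^L$ is fixed and only its order is random. The first $l$ objects form the training sample $X^l$. The remaining $k=L-l$ form the hidden sample $X^k$. Define
$$R_L(l,d,N)=\sup_\mu\ \inf_{\hat T}\ \sup_{X^L}\ \mathrm E\big(\hat T(X^l)-\nu(\mu X^l,X^k)\big)^2 .$$
Here $X^L$ contains at most $d$ distinct objects of $\mathbb X$, and the expectation is over permutations.

Bounds under the weak axiom carry over to the strong one by averaging [1]. The converse depends on $L$.

**Theorem 5.1.**

1. *If $l\le k$, then $R_L(l,d,N)\le R(l,d,N)+3l\sqrt d/L$.*
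2. *If $1\le l<L\le\min\{d,N/2\}$, then $R_L(l,d,N)\ge1/64$.*

**Proof.** 1. Let $p$ be the empirical distribution of $X^L$, and use the optimal predicting function for i.i.d. samples. Stam [18] proved that the divergence of $l$ draws without replacement from $l$ draws with replacement, in an urn of $L$ balls with $d$ colors, is at most
$$\frac{(d-1)\,l(l-1)}{2(L-1)(L-l+1)} .$$
For $l\le k$, this is at most $dl^2/L^2$. By Pinsker's inequality, changing the sampling scheme changes the mean squared error by at most $l\sqrt d/L$. Finally, $|\nu(a,X^k)-p(a)|\le l/L$, so changing the target adds at most $2l/L$.

2. Take independent uniform vectors $g_1,\dots,g_L\in\mathbb F_2^{l+1}$. Let the general sample consist of the objects $(i,g_i\cdot w)$, $i=1,\dots,L$, with $w$ uniform. Every training sample now contains exactly $l$ positions.

As in Theorem 4.1, we can fix the vectors $g_i$ so that, with probability at least $1/4$, exactly two values of $w$ fit the training sample and their labels disagree on at least half of the hidden positions. The algorithm outputs one of the two classifiers. Its hidden error is $0$ or at least $1/2$, with equal posterior probabilities. The Bayes risk is therefore at least $\frac14\cdot\frac1{16}$. ∎

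For example, let $l=k=d/2$ and $N=2d$. The prediction risk is $O(d^{-1/4})$ under the strong axiom and at least $1/64$ under the weak one. Independent sampling makes the number of repeated objects fluctuate, so an adversary cannot reliably leave the observer exactly one observation short of certainty. A random partition of distinct objects has no such fluctuation.

## 6. INTERPRETATION AND CONCLUSIONS

– The choice of predicting function is a source of overestimation additional to those measured in [1]. For i.i.d. samples on $d$ objects, a prediction common to all algorithms needs $l\gg d$. A prediction fitted to the algorithm needs only $l\gg\sqrt d\ln d$, however unstable the algorithm is and however strongly it overfits.

– For $l\ge d$, the worst-case VC accuracy $\sqrt{d/l}$ can always be improved by a factor of order $d^{1/8}$.

– Independence is not a redundant assumption for this problem. With equal training and hidden samples, consistent prediction can be possible under the strong axiom and impossible under the weak one.

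– Two gaps remain. For $N=d$ and unrestricted distributions, the threshold lies between $\sqrt d$ and $\sqrt d\ln d$. For long samples, the exponent of $d$ in the root-mean-square error lies between $1/3$ and $3/8$.

– The predicting function in Theorem 3.1 solves a convex problem of exponential size. It remains to find efficiently computable predictions for particular algorithms, such as the rule learners of [1].

## REFERENCES

1. K. V. Vorontsov, "Combinatorial Probability and the Tightness of Generalization Bounds," Pattern Recognit. Image Anal. **18** (2), 243–259 (2008).
2. V. N. Vapnik and A. Ya. Chervonenkis, "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," Theory Probab. Appl. **16** (2), 264–280 (1971).
3. Y. Han, J. Jiao, and T. Weissman, "Minimax Estimation of Discrete Distributions under $\ell_1$ Loss," IEEE Trans. Inf. Theory **61** (11), 6343–6354 (2015).
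4. M. Sion, "On General Minimax Theorems," Pacific J. Math. **8**, 171–176 (1958).
5. M. Kearns and D. Ron, "Algorithmic Stability and Sanity-Check Bounds for Leave-One-Out Cross-Validation," Neural Comput. **11** (6), 1427–1453 (1999).
6. O. Bousquet and A. Elisseeff, "Stability and Generalization," J. Mach. Learn. Res. **2**, 499–526 (2002).
7. I. Nachum, R. Urbanke, and T. Weinberger, "The Structure of Cross-Validation Error: Stability, Covariance, and Minimax Limits," arXiv:2511.03554.
8. M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger, "Fantastic Generalization Measures Are Nowhere to Be Found," arXiv:2309.13658.
9. M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger, "Which Algorithms Have Tight Generalization Bounds?" arXiv:2410.01969.
10. S. Elder, "Challenges in Bayesian Adaptive Data Analysis," arXiv:1604.02492.
11. A. Montanari, "Estimating Random Variables from Random Sparse Observations," Eur. Trans. Telecommun. **19** (4), 385–403 (2008).
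12. P. Raghavendra and N. Tan, "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies," in *Proceedings of the 23rd ACM–SIAM Symposium on Discrete Algorithms* (2012).
13. B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample Amplification: Increasing Dataset Size Even When Learning Is Impossible," in *Proceedings of the 37th International Conference on Machine Learning* (2020).
14. B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the Statistical Complexity of Sample Amplification," Ann. Statist. **52** (2024).
15. R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao, "Valid Post-Selection Inference," Ann. Statist. **41** (2), 802–837 (2013).
16. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford Univ. Press, Oxford, 2013).
17. B. S. Kashin, "Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions," Izv. Akad. Nauk SSSR, Ser. Mat. **41** (2), 334–351 (1977).
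18. A. J. Stam, "Distance between Sampling with and without Replacement," Statist. Neerlandica **32** (2), 81–91 (1978).
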